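# The intrinsic core of the dual cone in real linear spaces of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K$ be a convex cone in a real linear space, and assume that $K$ is not a linear subspace. Khazayel, Farajzadeh, Günther and Tammer proved, for algebraically closed $K$ in finite dimension, that the intrinsic core of the algebraic dual cone consists of the functionals that are positive on $K$ outside its lineality space. We characterize the cones for which these two sets are equal and nonempty, with no assumption on dimension, closedness or solidness. The characterization involves a reflexive Banach space associated with $K$.

We also determine the possible dimensions of such cones, measured modulo the lineality space of the bipolar cone. They are exactly the positive integers and the infinite cardinals $\kappa$ with $\kappa^{\aleph_0}=\kappa$. The main tool is the following result: a linear subspace of a reflexive Banach space on which every continuous linear functional attains its norm has the same Hamel dimension as the whole space.

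Finally, we answer a question of Novo and Zălinescu. Relative solidness passes from the dual cone to the cone, for all convex cones closed in the finest locally convex topology, if and only if the space has at most countable dimension.

**Keywords:** Linear space, convex cone, dual cone, intrinsic core, lineality space, reflexivity, Hamel dimension, vector optimization

**Mathematics Subject Classification:** 06F20, 46A40, 46B10, 90C29

## 1 Introduction

Linear scalarization in vector optimization uses functionals from the dual of the ordering cone. Strictly positive functionals generate Pareto efficient solutions. Functionals in the intrinsic core of the dual cone remain admissible under small perturbations along any direction in the span of that cone. It is natural to ask when these two classes agree.

Let $K$ be a convex cone in a real linear space $E$ with algebraic dual $E'$, and let $l(K):=K\cap(-K)$. Put

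$$K':=\{x'\in E'\mid \forall\,k\in K:\ x'(k)\ge 0\},$$

$$K'_\oplus:=\{x'\in E'\mid \forall\,k\in K\setminus l(K):\ x'(k)>0\}.$$

For $K\ne l(K)$, we study the representation

$$\operatorname{icor}K'=K'_\oplus\neq\emptyset. \tag{R}$$

Khazayel, Farajzadeh, Günther and Tammer [12, Th. 4.1 (4°) and 4.7 (4°)] established (R) when $E$ has finite dimension and $K$ is algebraically closed.

For the *topological* dual cone, infinite-dimensional results are available. Günther, Khazayel and Tammer [8, Th. 2.18], [9, Th. 2.1] identify its core with the set of strictly positive continuous functionals under compactness assumptions on a base. Conversely, consider a closed cone in a Banach space for which these two sets are equal and nonempty. By Casini and Miglierina [3, Lem. 3.4], it has a weakly compact base (see also [4, Prop. 4.4]). These results start from a given topology. In the algebraic problem none is given, and weak compactness of a base is not necessary (Example 4.7).

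A related question, raised in [12, Rem. 4.3], concerns the statement of Adán and Novo [1, Prop. 2.3] that $K$ is relatively solid if and only if $K'$ is. Novo and Zălinescu [17] disproved both implications. They left open whether relative solidness of $K'$ implies that of $K$ when $K$ is closed in the finest locally convex topology $\tau_c$.

Let $K''\subseteq E$ be the bipolar cone of $K$, and define

$$d(K):=\dim\big(\operatorname{span}K/\,l(K'')\big).$$

Dimension always means Hamel dimension, and $\mathfrak c:=2^{\aleph_0}$. We prove the following results, without using the continuum hypothesis.

- An arbitrary convex cone $K\ne l(K)$ satisfies (R) if and only if it has a reflexive model in the sense of Definition 4.1 (Theorem 4.2).
- A closed, generating, convex cone $K\neq l(K)$ in a Fréchet space $E$ satisfies (R) if and only if $E/l(K)$ is isomorphic to a reflexive Banach space in which $K/l(K)$ is well-based (Theorem 4.3).
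- The values of $d(K)$ for cones $K\ne l(K)$ satisfying (R) are exactly the positive integers and the infinite cardinals $\kappa=\kappa^{\aleph_0}$ (Theorem 4.4). In particular, (R) fails for every such cone with $\aleph_0\le d(K)<\mathfrak c$.
- The question of Novo and Zălinescu has a positive answer in $E$ if and only if $\dim E\le\aleph_0$ (Theorem 5.2).

Section 2 fixes the notation and states the classical theorems that we use. Section 3 contains the dimension theorem for subspaces of reflexive spaces. The results on (R) are proved in Section 4, and those on relative solidness in Section 5. Section 6 gives a consequence for linear scalarization, and Section 7 concludes.

## 2 Preliminaries in linear spaces

### 2.1 Algebraic properties of convex cones

A convex cone is a set $K\subseteq E$ with $0\in K=\mathbb R_+\cdot K=K+K$. Its span is $K-K$, and it is *generating* if $K-K=E$. The intrinsic core of a set $\Omega$ in a linear space is

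$$\operatorname{icor}\Omega:=\{x\in\Omega\mid\forall\,v\in\operatorname{aff}(\Omega-\Omega)\ \exists\,\delta>0:\ x+[0,\delta]\cdot v\subseteq\Omega\},$$

and $\Omega$ is *relatively solid* if $\operatorname{icor}\Omega\ne\emptyset$.

By the separation theorem, the bipolar cone

$$K'':=\{x\in E\mid\forall\,x'\in K':\ x'(x)\ge0\}$$

is the $\tau_c$-closure of $K$. In particular, $K=K''$ whenever $K$ is closed in some locally convex topology. Every functional vanishing on $\operatorname{span}K$ belongs to $K'$, so $K''\subseteq\operatorname{span}K$. The space $l(K'')$ is the common kernel of the elements of $K'$, and it contains $l(K)$.

The following facts are standard.

**Lemma 2.1** *Let $K\subseteq E$ be a convex cone. Then:*

1° *A point $k\in K$ belongs to $\operatorname{icor}K$ if and only if for every $v\in K$ there is $\lambda>0$ with $\lambda k-v\in K$.*

2° *A functional $u\in K'$ belongs to $\operatorname{icor}K'$ if and only if for every $x'\in K'$ there is $\lambda>0$ with $x'\le\lambda u$ on $K$.*

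3° *If $K\ne l(K)$, then $K'_\oplus\subseteq K'$.*

4° *If $K$ is $\tau_c$-closed, then $\operatorname{icor}K'\subseteq K'_\oplus$.*

**Proof:**

1° Necessity follows by taking the direction $-v$. For sufficiency, let $v_1,v_2\in K$ and $\lambda k-v_2\in K$. For $t\in[0,1/\lambda]$,

$$k+t(v_1-v_2)=(1-t\lambda)k+t(\lambda k-v_2)+tv_1\in K.$$

2° Apply 1° to $K'$.

3° Fix $k_0\in K\setminus l(K)$. For $k\in K$ and $t>0$, we have $k+tk_0\in K\setminus l(K)$. Apply $x'\in K'_\oplus$ and let $t\to0$.

4° Suppose that $u\in\operatorname{icor}K'$ vanishes at $k\in K$. By 2°, every element of $K'$ vanishes at $k$. Thus $k\in l(K'')=l(K)$. □

**Remark 2.2** Every linear functional on $\operatorname{span}K$ extends to $E$. Hence, by Lemma 2.1, property (R) and the relative solidness of $K$ and $K'$ are unchanged if $E$ is replaced by $\operatorname{span}K$. The same is true of $\tau_c$-closedness and of $d(K)$.

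### 2.2 Tools from functional analysis

For a real Banach space $X$, we write $X^*$ for its topological dual and $\mathbb B_X$ for its closed unit ball. The least cardinality of a dense subset of $X$ is denoted by $\operatorname{dens}X$.

For a closed, convex cone $P\subseteq X$, let $P^+:=P'\cap X^*$. The *exposed faces* of $P$ are the sets $P\cap\ker x^*$ with $x^*\in P^+$. The cone $P$ is *well-based* if there is $u^*\in X^*$ with

$$u^*(x)\ge\|x\|\qquad\text{for all }x\in P. \tag{1}$$

In that case $x^*+\|x^*\|u^*\in P^+$ for all $x^*\in X^*$, so $X^*=P^+-P^+$.

**Proposition 2.3** *The following assertions hold:*

1° *(James [10].) A Banach space $X$ is reflexive if every $x^*\in X^*$ attains its supremum on $\mathbb B_X$.*

2° *(See [18, Ch. V, 5.5].) If $K$ is a closed, generating, convex cone in a Fréchet space, then every element of $K'$ is continuous.*

3° *(Banach–Schauder, see [18, Ch. III, Sec. 2].) Let $T$ be a continuous linear map from a Fréchet space to a Banach space. If $\operatorname{cl}T(U)$ is a neighborhood of zero for every neighborhood $U$ of zero, then $T$ is open and surjective.*

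Assertion 2° is usually stated for pointed cones. The general case follows by passing to the quotient by the closed subspace $l(K)$.

## 3 The dimension of attaining subspaces of reflexive spaces

We call a linear subspace $Y$ of a Banach space $X$ *attaining* if for every $f\in X^*$ there is $y\in Y\cap\mathbb B_X$ with $f(y)=\|f\|$. Such a subspace is dense by the Hahn–Banach theorem. By an example of James [11], it can be proper. We show that, in a reflexive space, it cannot have smaller dimension.

The closest earlier results are due to Lindenstrauss and Phelps [15] and to Fonf [6, 7]. The former proved that the unit ball of an infinite-dimensional reflexive space has uncountably many extreme points. The latter proved that sets on which all functionals attain their norm, and sets of exposed points, are large in a related sense. The case $\varphi=0$ of the next lemma belongs to this work. We include a proof of the version that we need.

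**Lemma 3.1** *Let $X$ be a Banach space, let $\varphi:\mathbb B_X\to\mathbb R$ be bounded, and let $L_1\subseteq L_2\subseteq\cdots$ be nonempty subsets of $\mathbb B_X$. Assume that, for every $f\in X^*$, the supremum of $f+\varphi$ over $\mathbb B_X$ is attained in $\bigcup_nL_n$. Then there are $n$ and $c>0$ such that*

$$\sup_{x\in L_n}|g(x)|\ge c\|g\|\qquad\text{for all }g\in X^*.$$

**Proof:** Suppose that the conclusion fails. Put $M:=\sup|\varphi|$ and $q(f):=\sup_{\mathbb B_X}(f+\varphi)$. The function $q$ is continuous, and $|q(f)-\|f\||\le M$. In particular, $q(f)\le q(0)+1$ implies $\|f\|\le\rho:=2M+1$.

Let $r_j:=q(0)+1-2^{-j}$ for $j\ge0$. Starting from $f_0:=0$, we construct $f_j\in X^*$, strictly increasing indices $m_j$, and points $x_j\in L_{m_j}$ such that

$$q(f_j)=r_j=f_j(x_j)+\varphi(x_j),\qquad \sup_{L_{m_j}}|f_{j+1}-f_j|\le2^{-j-3}. \tag{2}$$

Given $f_j$ with $q(f_j)=r_j$, the hypothesis provides $x_j$ and $m_j$. Choose $g\in X^*$ with $\|g\|=1$ and $\sup_{L_{m_j}}|g|\le2^{-j-3}/(2\rho)$. By the intermediate value theorem, there is $t>0$ with $q(f_j+tg)=r_{j+1}$. Set $f_{j+1}:=f_j+tg$. Since $t\le2\rho$, condition (2) holds.

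Let $f$ be a weak* cluster point of the bounded sequence $(f_j)$. By (2), we have $|f-f_j|\le2^{-j-2}$ on $L_{m_j}$. Therefore, for every $j$,

$$\sup_{L_{m_j}}(f+\varphi)\le r_j+2^{-j-2}<r_{j+1}-2^{-j-3}\le f(x_{j+1})+\varphi(x_{j+1}).$$

Thus $f+\varphi$ has no maximizer in $\bigcup_nL_n$, a contradiction. □

We first treat separable spaces. Steps 1 and 2 below recover a consequence of Fonf's work on exposed points [7], in a form suited to Step 3. Step 3 is a Cantor scheme in the manner of Mycielski [16].

**Proposition 3.2** *If $X$ is a separable, reflexive Banach space of infinite dimension and $Y\subseteq X$ is attaining, then $\dim Y\ge\mathfrak c$.*

**Proof:** Choose a sequence $(h_j)$ in $\mathbb B_{X^*}$ that separates the points of $X$. Define a compact, injective operator $A:X\to\ell^2$ by $Ax:=(2^{-j}h_j(x))_j$. The function $x\mapsto\|Ax\|$ is weakly continuous on the weakly compact set $\mathbb B_X$. Hence we may define

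$$q(f):=\max_{x\in\mathbb B_X}\big(f(x)+\|Ax\|\big),$$

$$\Gamma:=\{(f,x)\in X^*\times\mathbb B_X\mid f(x)+\|Ax\|=q(f)\}.$$

The set $\Gamma$ is norm closed, and $X^*$ is separable. So $\Gamma$ is a complete, separable metric space. Write $\pi(f,x):=x$.

*Step 1: $\pi(\Gamma)\subseteq Y\setminus\{0\}$.* Let $(f,x)\in\Gamma$. For nonzero $z\in\mathbb B_X$, symmetry gives $q(f)\ge|f(z)|+\|Az\|>0$. Hence $x\ne0$. Define $g\in X^*$ by

$$g(y):=f(y)+\frac{\langle Ay,Ax\rangle}{\|Ax\|}.$$

For all $y\in\mathbb B_X$,

$$g(y)\le f(y)+\|Ay\|\le q(f)=g(x).$$

Take $y\in Y\cap\mathbb B_X$ with $g(y)=\|g\|$. Both inequalities are then equalities. The equality case of the Cauchy–Schwarz inequality gives $Ay=tAx$ for some $t\ge0$, so $y=tx$. Since $g(y)=g(x)>0$, we get $t=1$. Thus $x\in Y$.

*Step 2: $\operatorname{span}\pi(\Gamma)$ has uncountable dimension.* Otherwise, $\pi(\Gamma)$ lies in the union of an increasing sequence of finite-dimensional subspaces $F_n$. Apply Lemma 3.1 with $\varphi(x):=\|Ax\|$ and $L_n:=F_n\cap\mathbb B_X$. Its conclusion is impossible, because each $F_n$ is annihilated by a nonzero element of $X^*$.

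*Step 3: $\pi(\Gamma)$ contains $\mathfrak c$ linearly independent points.* Call $U\subseteq\Gamma$ *small* if $\operatorname{span}\pi(U)$ has at most countable dimension. Let $V$ be the union of all small open subsets of $\Gamma$. By the Lindelöf property, $V$ is small. By Step 2, the closed set $\Gamma_0:=\Gamma\setminus V$ is nonempty.

No nonempty relatively open subset of $\Gamma_0$ is small. Indeed, if $U$ is open in $\Gamma$ and $U\cap\Gamma_0$ is small, then $U\subseteq(U\cap\Gamma_0)\cup V$ is small, and so $U\subseteq V$.

We construct nonempty relatively open sets $U_s\subseteq\Gamma_0$, indexed by finite binary sequences, with the following properties for every $n\ge0$:

(a) $\operatorname{diam}U_s\le2^{-n}$ and $\operatorname{cl}U_{s0}\cup\operatorname{cl}U_{s1}\subseteq U_s$ for $s\in\{0,1\}^n$;

(b) every family $(x_s)_{s\in\{0,1\}^n}$ with $x_s\in\pi(U_s)$ is linearly independent.

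For $n=0$, take any nonempty relatively open set of diameter at most one. Condition (b) holds by Step 1. Suppose that level $n$ has been constructed. Each $\pi(U_s)$ spans an infinite-dimensional space. We can therefore successively choose two points in each $U_s$ so that all $2^{n+1}$ images under $\pi$ are linearly independent. Linear independence of a finite family is an open condition, so sufficiently small neighborhoods of these points form the next level.

By completeness, each $\sigma\in\{0,1\}^{\mathbb N}$ determines a point $\gamma_\sigma\in\bigcap_nU_{\sigma|n}$. Finitely many distinct sequences $\sigma$ have distinct initial segments at some level. By (b), the family $(\pi(\gamma_\sigma))_\sigma$ is linearly independent. It lies in $Y$ by Step 1. □

The passage to arbitrary density uses two classical devices. One is a transfinite form of Mazur's construction of basic sequences. The other is an almost disjoint family, as in Lacey's computation [14] of the dimension of a separable Banach space. For $Y=X$, the cardinal identity below is well known (see Kruse [13]).

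**Theorem 3.3** *Let $Y$ be an attaining subspace of a reflexive Banach space $X$. Then $\dim Y=\dim X$. If $X$ has infinite dimension, this common value is $(\operatorname{dens}X)^{\aleph_0}$.*

**Proof:** In finite dimension, density gives $Y=X$. Assume that $X$ has infinite dimension, and put $\theta:=\operatorname{dens}X$. Since $\dim Y\le\dim X\le|X|\le\theta^{\aleph_0}$, it suffices to prove $\dim Y\ge\theta^{\aleph_0}$.

Let $Z\subseteq X^*$ be a closed, separable subspace of infinite dimension. Define $R_Z:X\to Z^*$ by $(R_Zx)(f):=f(x)$. The space $Z^*$ is separable and reflexive, with dual $Z$. Since $\|R_Z\|\le1$, the subspace $R_Z(Y)$ is attaining in $Z^*$. Proposition 3.2 gives

$$\dim R_Z(Y)\ge\mathfrak c. \tag{3}$$

Consequently, $\dim Y\ge\mathfrak c$ and $|Y|=\dim Y$. This settles the case $\theta=\aleph_0$. From now on, let $\theta$ be uncountable, and identify it with its initial ordinal.

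*Step 1: There is a linearly independent family $(f_\alpha)_{\alpha<\theta}$ in $X^*$ such that*

$$\operatorname{supp}x:=\{\alpha<\theta\mid f_\alpha(x)\ne0\}$$

*is at most countable for every $x\in X$.*

For each $g\in X^*$, fix $\nu(g)\in\mathbb B_X$ with $g(\nu(g))=\|g\|$. Given $(f_\beta)_{\beta<\alpha}$ with $\alpha\le\theta$, let $Q_\alpha$ be its rational span, and put $N_\alpha:=\nu(Q_\alpha)$. By approximation,

$$\sup_{N_\alpha}|g|=\|g\|\qquad\text{for all }g\in\operatorname{cl}Q_\alpha. \tag{4}$$

For $\alpha<\theta$, we have $|N_\alpha|<\theta$, so the closed span of $N_\alpha$ is proper. Choose $f_\alpha$ of norm one vanishing on $N_\alpha$. By (4), $f_\alpha\notin\operatorname{cl}Q_\alpha$. This recursion yields a linearly independent family.

Suppose that $\operatorname{supp}x$ is uncountable. Then there are $\varepsilon>0$ and $\alpha_1<\alpha_2<\cdots$ with $|f_{\alpha_n}(x)|\ge\varepsilon$. Let $\alpha:=\sup_n\alpha_n$. By reflexivity, $(f_{\alpha_n})$ has a weak cluster point $g$. It belongs to the closed subspace $\operatorname{cl}Q_\alpha$ and vanishes on $\bigcup_nN_{\alpha_n}=N_\alpha$. By (4), $g=0$, which contradicts $|g(x)|\ge\varepsilon$.

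*Step 2: Counting.* Fix a bijection between $\theta$ and the set of finite sequences in $\theta$. To each infinite sequence in $\theta$, assign the set of its finite initial segments. This gives a family $\mathcal I$ of $\theta^{\aleph_0}$ countably infinite subsets of $\theta$ with pairwise finite intersections.

For $I\in\mathcal I$, let $Z$ be the closed span of $\{f_\alpha\mid\alpha\in I\}$. The elements of $Z^*$ that vanish at all but finitely many of these $f_\alpha$ form a space of at most countable dimension. By (3), there is $y_I\in Y$ such that $I\cap\operatorname{supp}y_I$ is infinite.

Fix $y\in Y$. The sets $I\cap\operatorname{supp}y$ with $y_I=y$ are infinite and have pairwise finite intersections. They are therefore distinct subsets of a countable set, so at most $\mathfrak c$ members $I$ satisfy $y_I=y$. It follows that

$$\theta^{\aleph_0}=|\mathcal I|\le\mathfrak c\cdot|Y|=\dim Y.$$

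□

**Remark 3.4** Lemma 3.1 implies that attaining subspaces are barrelled. This property alone would not give Theorem 3.3. Brian and Stuart [2] showed that, consistently with ZFC, every infinite-dimensional separable Banach space contains an infinite-dimensional barrelled subspace of dimension less than $\mathfrak c$.

## 4 Representation of the intrinsic core of the dual cone

The next definition describes the structure that is equivalent to (R).

**Definition 4.1** *A* reflexive model *of a convex cone $K\subseteq E$ is a triple $(X,P,T)$, where $X$ is a reflexive Banach space, $P\subseteq X$ is a closed, generating, well-based, convex cone, and $T:\operatorname{span}K\to X$ is a linear map such that:*

(M1) *$P=\operatorname{cl}T(K)$ and $K\cap\ker T=l(K)$;*

(M2) *every $x'\in K'$ agrees on $\operatorname{span}K$ with $x^*\circ T$ for some $x^*\in X^*$;*

(M3) *every exposed face $F\ne\{0\}$ of $P$ contains a nonzero point of $T(K)$.*

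We construct the model from the classical base norm (see Ellis [5]). The passage from attainment on a base to weak compactness has a Banach space precedent in [3, 4].

**Theorem 4.2** *Let $K\ne l(K)$ be a convex cone in a real linear space $E$. The following assertions are equivalent:*

1° $\operatorname{icor}K'=K'_\oplus\ne\emptyset$.

2° *There is $u\in K'_\oplus$ such that every $x'\in K'$ attains both its infimum and its supremum on $B_u:=\{k\in K\mid u(k)=1\}$.*

3° *$K$ has a reflexive model.*

*Moreover, for every reflexive model $(X,P,T)$ of $K$, the range of $T$ is attaining for an equivalent norm on $X$, and*

$$\ker T=l(K''),\qquad d(K)=\dim X.$$

**Proof:** For $u\in K'_\oplus$, we will use the identities

$$K\setminus l(K)=(0,\infty)\cdot B_u,\qquad B_u+l(K)=B_u.$$

*1° ⇒ 2°.* Take $u\in\operatorname{icor}K'=K'_\oplus$ and $x'\in K'$. By Lemma 2.1 (2°), the numbers $m:=\inf_{B_u}x'$ and $M:=\sup_{B_u}x'$ are finite. The functionals $x'-mu$ and $Mu-x'$ belong to $K'$ and have infimum zero on $B_u$. No multiple of either dominates $u$ on $K$, so neither belongs to $\operatorname{icor}K'=K'_\oplus$. Each therefore vanishes at a point of $K\setminus l(K)$, and hence at a point of $B_u$.

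*2° ⇒ 3°.* On $S:=\operatorname{span}K$, define the seminorm

$$p(x):=\inf\{u(k_1)+u(k_2)\mid x=k_1-k_2,\ k_1,k_2\in K\}.$$

We have $|u|\le p$ on $S$, and $p=u$ on $K$. Let $X$ be the completion of $S/p^{-1}(0)$, let $T:S\to X$ be the canonical map, and put $P:=\operatorname{cl}T(K)$. Since $\|Tk\|=u(k)$ on $K$, condition (M1) holds.

Let $\psi\in S'$ satisfy $s:=\sup_{B_u}|\psi|<\infty$. As $B_u+l(K)=B_u$, the functional $\psi$ vanishes on $l(K)$. Thus $|\psi|\le su$ on $K$, and so $|\psi|\le sp$ on $S$. This proves (M2), since every element of $K'$ is bounded on $B_u$. Together with $T(B_u)\subseteq\mathbb B_X$, it also gives

$$\|x^*\|=\sup_{b\in B_u}|x^*(Tb)|\qquad\text{for all }x^*\in X^*. \tag{5}$$

For $x^*\in X^*$, the functional $x^*\circ T+\|x^*\|u$ on $S$ extends to an element of $K'$. On $B_u$, it differs from $x^*\circ T$ by a constant. By 2°, it follows that $x^*\circ T$ attains its infimum and supremum on $B_u$. By (5) and Proposition 2.3 (1°), $X$ is reflexive.

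Let $u^*\in X^*$ satisfy $u^*\circ T=u$ on $S$. Then $u^*(x)=\|x\|$ on $T(K)$, hence on $P$, so $P$ is well-based. The set

$$C:=\{x\in P\mid u^*(x)=1\}=\operatorname{cl}T(B_u)$$

is convex and weakly compact. The same is true of $\operatorname{conv}(C\cup(-C))$. By (5), the latter set has the same support function as $\mathbb B_X$, so it equals $\mathbb B_X$. Hence $P$ is generating.

Finally, let $x^*\in P^+$ expose a nonzero face $F$ of $P$. Then $\inf_{B_u}x^*\circ T=\min_Cx^*=0$. This infimum is attained at some $b\in B_u$, and $Tb\in F\setminus\{0\}$. This proves (M3).

For the rest of the proof, let $(X,P,T)$ be any reflexive model. Choose $u^*$ as in (1), and put $C:=\{x\in P\mid u^*(x)=1\}$. This set is nonempty, convex and weakly compact, and $P=\mathbb R_+\cdot C$.

*3° ⇒ 1°.* Extend $u^*\circ T$ to $u\in E'$. By (1) and (M1), $u\in K'_\oplus$. If $x'\in K'$ is represented by $x^*$ as in (M2), then $x'\le\|x^*\|u$ on $K$. Thus $u\in\operatorname{icor}K'$. Every $v\in\operatorname{icor}K'$ dominates a positive multiple of $u$ on $K$, and so belongs to $K'_\oplus$.

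Conversely, let $v\in K'_\oplus$. By Lemma 2.1 (3°), (M1) and (M2), it is represented by some $v^*\in P^+$. The face $P\cap\ker v^*$ contains no nonzero point of $T(K)$, so it equals $\{0\}$ by (M3). Hence $m:=\min_Cv^*>0$. Therefore $v\ge mu$ on $K$, and Lemma 2.1 (2°) yields $v\in\operatorname{icor}K'$.

*The additional assertions.* Condition (M2) gives $\ker T\subseteq l(K'')$. For $x^*\in P^+$, the functional $x^*\circ T$ extends to an element of $K'$, so it vanishes on $l(K'')$. Since $X^*=P^+-P^+$, the reverse inclusion follows. Thus $Y:=T(\operatorname{span}K)$ has dimension $d(K)$.

The set $D:=\operatorname{conv}(C\cup(-C))$ is convex, symmetric and weakly compact. It is absorbing because $P$ is generating. By Baire's theorem, it is the unit ball of an equivalent norm on $X$.

Let $x^*\in X^*$ and $m:=\min_Cx^*$. The functional $x^*-mu^*\in P^+$ exposes a nonzero face of $P$. By (M3) and rescaling, the minimum of $x^*$ on $C$ is attained in $C\cap Y$. The same holds for $-x^*$. Hence $\max_Dx^*=\max_C|x^*|$ is attained in $D\cap Y$. So $Y$ is attaining for the new norm, and Theorem 3.3 gives $d(K)=\dim X$. □

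For a closed, generating cone in a Fréchet space, the model is a quotient of the given space. Neither normability of the space nor normality of the cone has to be assumed.

**Theorem 4.3** *Let $K\ne l(K)$ be a closed, generating, convex cone in a Fréchet space $E$. Then (R) holds if and only if $E/l(K)$ is topologically isomorphic to a reflexive Banach space in which the image of $K$ is well-based.*

**Proof:** The image of $K$ in $E/l(K)$ is generating. It is also closed, since $K+l(K)=K$. If the stated condition holds, the quotient map defines a reflexive model: (M1) and (M3) are immediate, and (M2) follows from Proposition 2.3 (2°).

Conversely, let $(X,P,T)$ be a reflexive model, with $X$ normed so that $T(E)$ is attaining. By Proposition 2.3 (2°), $x^*\circ T$ is continuous for all $x^*\in P^+$, and hence for all $x^*\in X^*$. So $T$ has a closed graph and is continuous.

Let $U$ be a convex, symmetric neighborhood of zero in $E$. Apply Lemma 3.1 with $\varphi=0$ and $L_n:=\mathbb B_X\cap T(nU)$. We obtain $\delta>0$ such that $\sup_{T(U)}g\ge\delta\|g\|$ for all $g\in X^*$. By separation, $\delta\mathbb B_X\subseteq\operatorname{cl}T(U)$. By Proposition 2.3 (3°), $T$ is open and surjective.

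Since $K=K''$, we have $\ker T=l(K)$. Thus $T$ induces a topological isomorphism from $E/l(K)$ onto $X$. In particular, $T(K)$ is closed, so it equals the well-based cone $P$. □

We can now determine all dimensions in which (R) occurs.

**Theorem 4.4** *The following assertions hold:*

1° *If a convex cone $K\ne l(K)$ satisfies (R), then $d(K)$ is a positive integer or an infinite cardinal with $d(K)^{\aleph_0}=d(K)$.*

2° *Let $\kappa$ be a positive integer or an infinite cardinal with $\kappa^{\aleph_0}=\kappa$. Every real linear space of dimension at least $\kappa$ contains a pointed, relatively solid, $\tau_c$-closed, convex cone $K$ that satisfies (R) and has $d(K)=\kappa$.*

**Proof:**

1° By Theorem 4.2, $d(K)=\dim X$ for a nonzero reflexive Banach space $X$. If this dimension is infinite, Theorem 3.3 shows that it has the form $\theta^{\aleph_0}$, and $(\theta^{\aleph_0})^{\aleph_0}=\theta^{\aleph_0}$.

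2° Let $H:=\mathbb R^{\kappa-1}$ if $\kappa$ is finite, and $H:=\ell^2(\kappa)$ otherwise. Then $\dim(\mathbb R\times H)=\kappa$, by Theorem 3.3 in the infinite case. The cone

$$K:=\{(t,x)\in\mathbb R\times H\mid\|x\|\le t\}$$

is closed, pointed and well-based, and it has nonempty interior. It satisfies (R) by Theorem 4.3, and $d(K)=\kappa$. Embed $\mathbb R\times H$ linearly in the given space and use Remark 2.2. □

Below the continuum, we obtain a criterion that involves no auxiliary space. Here an exposed face of $K''$ means a set $K''\cap\ker x'$ with $x'\in K'$.

**Corollary 4.5** *Let $K\ne l(K)$ be a convex cone with $d(K)<\mathfrak c$. Then (R) holds if and only if the following three conditions are satisfied:*

(a) *$d(K)$ is finite;*

(b) *$K\cap l(K'')=l(K)$;*

(c) *every exposed face of $K''$ other than $l(K'')$ meets $K\setminus l(K)$.*

*In particular, if $K$ is also $\tau_c$-closed, then (R) is equivalent to (a).*

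**Proof:** Condition (a) is necessary by Theorem 4.4, since $\kappa^{\aleph_0}\ge\mathfrak c$ for infinite $\kappa$. Assume (a). By the last part of Theorem 4.2, the only possible model is, up to isomorphism, the space $X:=\operatorname{span}K/l(K'')$ with the quotient map $T$ and $P:=\operatorname{cl}T(K)$.

This triple satisfies (M2), and the bipolar theorem gives $T^{-1}(P)=K''$. Hence $P$ is closed, generating and pointed. As $X$ has finite dimension, $P$ is well-based. Condition (M1) is (b). Given (b), condition (M3) is (c). Both (b) and (c) hold when $K=K''$. □

**Remark 4.6** In finite dimension, an algebraically closed, convex cone equals its bipolar. Hence Corollary 4.5 contains [12, Th. 4.1 (4°) and 4.7 (4°)] for $K\ne l(K)$. In the remaining case $K=l(K)$, one simply has $\operatorname{icor}K'=K'$ and $K'_\oplus=E'$.

For $\tau_c$-closed cones $K\neq l(K)$, Lemma 2.1 (4°) also settles the case of empty sets. The equality $\operatorname{icor}K'=K'_\oplus$ holds if and only if $K'_\oplus=\emptyset$ or $K$ has a reflexive model.

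The next example shows that (M3) cannot be omitted, and that (R) does not force a weakly compact base.

**Example 4.7** For a normed space $Y$, let

$$K:=\{(t,y)\in\mathbb R\times Y\mid\|y\|\le t\},\qquad u(t,y):=t.$$

This cone is pointed, $\tau_c$-closed and has nonempty core. We have $K'=\{(s,y^*)\in\mathbb R\times Y^*\mid\|y^*\|\le s\}$ and $u\in\operatorname{icor}K'$.

First, let $Y$ be the subspace of finitely supported sequences in $\ell^2$. The inclusion into $\mathbb R\times\ell^2$ satisfies all requirements of Definition 4.1 other than (M3). Since $d(K)=\aleph_0$, property (R) fails.

Second, let $Y$ be James' incomplete normed space [11] on which every continuous linear functional attains its norm. Then Theorem 4.2 (2°) holds, and so does (R). The unit ball of $Y$ is not weakly compact, since $Y$ is incomplete. Thus $B_u$ is not compact in the weak topology induced by $K'$.

## 5 Relative solidness of a convex cone and of its dual cone

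We call $G\subseteq K$ *cofinal* if for every $k\in K$ there are $g\in G$ and $\lambda>0$ with $\lambda g-k\in K$. By Lemma 2.1 (1°), $K$ is relatively solid exactly when it has a cofinal singleton.

**Theorem 5.1** *Let $K\subseteq E$ be a $\tau_c$-closed, convex cone such that $K'$ is relatively solid. Then $K$ is relatively solid if and only if it has an at most countable cofinal subset. In particular, $K$ is relatively solid if $d(K)\le\aleph_0$.*

**Proof:** Only sufficiency requires proof. Passing to partial sums, we obtain a cofinal sequence $(k_n)_{n\ge1}$ with $k_{n+1}-k_n\in K$. Fix $u\in\operatorname{icor}K'$, and suppose that $\operatorname{icor}K=\emptyset$.

For each $n$, there is $b_n\in K$ such that $\lambda k_n-b_n\notin K$ for all $\lambda>0$. In particular, $b_n\notin l(K)$. By Lemma 2.1 (4°), we may normalize $u(b_n)=1$. Since $n2^nk_n-b_n\notin K=K''$, there is $x'_n\in K'$ with

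$$x'_n(b_n)>n2^nx'_n(k_n)\ge0.$$

After rescaling, $x'_n(b_n)=n$ and $x'_n(k_n)<2^{-n}$.

Given $k\in K$, choose $m$ and $\lambda>0$ with $\lambda k_m-k\in K$. Then $0\le x'_n(k)\le\lambda2^{-n}$ for $n\ge m$. Hence $\sum_nx'_n$ converges pointwise on $\operatorname{span}K$. Its sum extends to some $x'\in K'$ with $x'(b_n)\ge n\,u(b_n)$ for all $n$. This contradicts Lemma 2.1 (2°).

If $d(K)\le\aleph_0$, there are $c_1,c_2,\ldots\in K$ that, together with $l(K)$, span $\operatorname{span}K$. The partial sums $c_1+\cdots+c_n$ form a cofinal set. □

The dimension bound is optimal, which gives the full answer to the question in [17].

**Theorem 5.2** *For a real linear space $E$, the following assertions are equivalent:*

1° $\dim E\le\aleph_0$.

2° *Every $\tau_c$-closed, convex cone $K\subseteq E$ with $\operatorname{icor}K'\ne\emptyset$ is relatively solid.*

**Proof:** Theorem 5.1 gives 1° ⇒ 2°. By Remark 2.2, it remains to construct a counterexample in a space of dimension $\aleph_1$.

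For $\alpha<\omega_1$, let $e_\alpha:\omega_1\to\mathbb R$ be the indicator function of $[0,\alpha]$. These functions are linearly independent. Let $W$ be their span, and define

$$K:=\{(t,w)\in\mathbb R\times W\mid\forall\,\gamma<\omega_1:\ 0\le w(\gamma)\le t\}.$$

This cone is defined by non-strict linear inequalities, so it is convex and $\tau_c$-closed.

Let $(t,w)\in K$. The function $w$ vanishes outside some interval $[0,\alpha]$. Hence $\lambda(t,w)-(1,e_{\alpha+1})\notin K$ for every $\lambda>0$. Since $(1,e_{\alpha+1})\in K$, we get $\operatorname{icor}K=\emptyset$.

Put $u(t,w):=t$, so that $K=\mathbb R_+\cdot B_u$. Let $x'\in K'$, and consider any sequence $(1,w_n)$ in $B_u$. Countable subsets of $\omega_1$ are bounded, so all $w_n$ vanish outside one interval $[0,\alpha]$. Thus $(1,e_\alpha-w_n)\in K$, which gives

$$x'(1,w_n)\le x'(2,e_\alpha)\qquad\text{for all }n.$$

So $x'$ is bounded above on every sequence in $B_u$, and therefore on $B_u$. By Lemma 2.1 (2°), $u\in\operatorname{icor}K'$. □

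Even the stronger property (R) does not imply that a $\tau_c$-closed cone is relatively solid.

**Example 5.3** The cone

$$K:=\{(t,x)\in\mathbb R\times\ell^2\mid x\ge0,\ \|x\|\le t\}$$

is closed, generating and well-based. It satisfies (R) by Theorem 4.3. Given $(t,x)\in K$, choose $n_1<n_2<\cdots$ with $x_{n_j}\le4^{-j}$. Let $y_{n_j}:=2^{-j}$, with all other coordinates of $y$ equal to zero. Then $(1,y)\in K$, but $\lambda(t,x)-(1,y)\notin K$ for every $\lambda>0$. Hence $\operatorname{icor}K=\emptyset$.

## 6 Application to vector optimization problems

Consider the minimization of a map $f:\Omega\to E$ on a nonempty set $\Omega$ with respect to the preorder induced by $K$. For a set of weights $\Lambda\subseteq E'$, put

$$\operatorname{Sol}(\Omega\mid f,\Lambda):=\bigcup_{x'\in\Lambda}\operatorname*{argmin}_{x\in\Omega}(x'\circ f)(x).$$

By [12, Th. 5.7 (2°)], the points of $\operatorname{Sol}(\Omega\mid f,K'_\oplus)$ are Pareto efficient. Theorem 4.2 determines when the weights in $\operatorname{icor}K'$ generate the same points.

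**Corollary 6.1** *Let $K\ne l(K)$ be a convex cone with $K'_\oplus\ne\emptyset$. The equality*

$$\operatorname{Sol}(\Omega\mid f,\operatorname{icor}K')=\operatorname{Sol}(\Omega\mid f,K'_\oplus)$$

*holds for all $\Omega$ and $f$ if and only if $K$ has a reflexive model. Otherwise, it fails for the identity map on some half-space of $E$.*

**Proof:** Sufficiency follows from Theorem 4.2. If there is no reflexive model, some $u$ belongs to exactly one of the sets $\operatorname{icor}K'$ and $K'_\oplus$. Both sets are invariant under positive scaling. Neither contains zero, by the assumptions and Lemma 2.1 (2°, 3°).

Let $\Omega:=\{y\in E\mid u(y)\ge0\}$, and let $f$ be the identity. The origin minimizes a nonzero functional on $\Omega$ exactly when that functional is a positive multiple of $u$. Hence the origin belongs to exactly one of the two solution sets. □

## 7 Conclusions

For convex cones that are not linear subspaces, the finite dimension and closedness hypotheses in the representation theorem of [12] have been replaced by a necessary and sufficient condition for (R). The infinite values of $d(K)$ compatible with (R) are exactly the cardinals $\kappa=\kappa^{\aleph_0}$, the least of which is $\mathfrak c$. For $\tau_c$-closed cones, the implication from relative solidness of $K'$ to that of $K$ first fails in dimension $\aleph_1$.

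We have not determined whether condition (M2) follows from the other requirements in Definition 4.1. A positive answer would make the characterization in Theorem 4.2 purely geometric.

## References

[1] M. Adán and V. Novo, *Proper efficiency in vector optimization on real linear spaces*, J. Optim. Theory Appl., 121 (2004), pp. 515–540.

[2] W. Brian and C. Stuart, *Small-dimensional normed barrelled spaces*, arXiv:2410.13970.

[3] E. Casini and E. Miglierina, *Cones with bounded and unbounded bases and reflexivity*, Nonlinear Anal., 72 (2010), pp. 2356–2366.

[4] E. Casini, E. Miglierina, I. A. Polyrakis, and F. Xanthos, *Reflexive cones*, Positivity, 17 (2013), pp. 911–933. Numbering refers to arXiv:1201.4927.

[5] A. J. Ellis, *The duality of partially ordered normed linear spaces*, J. London Math. Soc., 39 (1964), pp. 730–744.

[6] V. P. Fonf, *Weakly extremal properties of Banach spaces*, Math. Notes, 45 (1989), pp. 488–494.

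[7] V. P. Fonf, *On exposed and smooth points of convex bodies in Banach spaces*, Bull. London Math. Soc., 28 (1996), pp. 51–58.

[8] C. Günther, B. Khazayel, and C. Tammer, *Nonlinear cone separation theorems in real topological linear spaces*, arXiv:2212.06293.

[9] C. Günther, B. Khazayel, and C. Tammer, *Nonlinear strict cone separation theorems in real normed spaces*, arXiv:2303.06392.

[10] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc., 113 (1964), pp. 129–140.

[11] R. C. James, *A counterexample for a sup theorem in normed spaces*, Israel J. Math., 9 (1971), pp. 511–512.

[12] B. Khazayel, A. P. Farajzadeh, C. Günther, and C. Tammer, *On the intrinsic core of convex cones in real linear spaces*, SIAM J. Optim., 31 (2021), pp. 1276–1298. Numbering refers to the preprint of August 25, 2019.

[13] A. H. Kruse, *Badly incomplete normed linear spaces*, Math. Z., 83 (1964), pp. 314–320.

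[14] H. E. Lacey, *The Hamel dimension of any infinite dimensional separable Banach space is c*, Amer. Math. Monthly, 80 (1973), p. 298.

[15] J. Lindenstrauss and R. R. Phelps, *Extreme point properties of convex bodies in reflexive Banach spaces*, Israel J. Math., 6 (1968), pp. 39–48.

[16] J. Mycielski, *Independent sets in topological algebras*, Fund. Math., 55 (1964), pp. 139–147.

[17] V. Novo and C. Zălinescu, *On relatively solid convex cones in real linear spaces*, J. Optim. Theory Appl., 188 (2021), pp. 277–290.

[18] H. H. Schaefer, *Topological Vector Spaces*, Springer-Verlag, New York, 1971.
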